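# The Exact Dimension of Tame Nonlinear Value-Directed Compressions of POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Poupart and Boutilier gave conditions under which a POMDP is compressed without loss, and found the smallest linear compression that meets them. We find the smallest nonlinear one for every finite POMDP, under two conventions. The conditions are imposed on the beliefs reachable from a given initial belief. The compressed reward and dynamics must be *tame* (definable in an o-minimal structure), as finite neural networks with the usual activations are. The least dimension equals the largest rank of an explicit family of vectors, obtained by repeating segments of a history. It is attained by a possibly discontinuous compression definable from arithmetic and the exponential function, so no other tame function ever saves a dimension. The exponential itself can reduce the dimension from $n$ to 2, while almost every POMDP with at least two observations allows no reduction at all. Assuming Schanuel's conjecture, the optimal dimension is computable from rational data.

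## 1 Introduction

An agent in a partially observable Markov decision process (POMDP) need not store its whole belief state. A summary suffices if it determines the expected reward and can be updated from itself. Poupart and Boutilier [12] formulated this requirement for arbitrary functions. They solved the linear case, where the best summary comes from a Krylov subspace. Later work has examined the stability of linear compressions [16], reductions that remain hidden Markov models [6], and nonlinear compressions fitted to sampled beliefs [13].

We ask how far below the Krylov dimension a lossless compression can go. Some restriction is needed, because the reachable beliefs form a countable set and can be encoded in one real number. We allow all tame functions, a class that contains the usual function approximators and excludes such encodings.

Our main result, Theorem 2, is a min–max formula for the least dimension. It makes no assumption of invertibility, mixing or observability. The lower bound comes from histories in which finitely many segments are repeated. The matching construction uses only arithmetic, the exponential, and functions defined implicitly from them. We also show that any fixed tame architecture of smaller dimension has a prediction error bounded away from zero, whatever its weights.

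The closest results we know come from program verification. Hrushovski, Ouaknine, Pouly and Worrell [8] compute the smallest *algebraic* set containing the orbit of finitely many matrices. This settles our question for semialgebraic compressions, in the spirit of algebraic realization theory [14]. Almagor, Chistikov, Ouaknine and Worrell [1] characterize the *o-minimal* invariants of a *single* matrix. We treat arbitrary o-minimal structures and finitely many matrices together, and we use ideas from both papers. Necessary conditions for finite-dimensional filters have also been studied under smoothness assumptions [5, 7]. Here observations are discrete, so there is no continuous input to differentiate, and tameness has to supply the tangent directions.

## 2 Background and Notation

### 2.1 POMDPs and Compressions

A POMDP has $n$ states, finitely many actions $a$ and observations $z$, and a reward column vector $R\neq0$. Let $T^{a,z}_{ss'}=\Pr(s'\mid s,a)\Pr(z\mid s')$. A *history* $w$ is a finite sequence of action–observation pairs, and $T^w$ is the corresponding matrix product. Let $\Gamma$ be the set of all $T^w$, including the identity. As in [12], beliefs are unnormalized row vectors. We fix an initial belief $b_0$ and write $\mathcal B=b_0\Gamma$.

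A *lossless compression* of dimension $d\ge1$ consists of maps $f:\mathcal B\to\mathbb R^d$, $\tilde R:\mathbb R^d\to\mathbb R$ and $\tilde T^{a,z}:\mathbb R^d\to\mathbb R^d$ such that

$$bR=\tilde R(f(b)),\qquad f(bT^{a,z})=\tilde T^{a,z}(f(b))\qquad\forall b\in\mathcal B,\ a,\ z.\tag{1}$$

This is Eq. 3 of [12], restricted to $\mathcal B$.

Let $F$ have columns $T^{w_1}R,\dots,T^{w_k}R$ forming a basis of the Krylov subspace $\operatorname{span}(\Gamma R)$. Then $R=F\bar R$ and $T^{a,z}F=FM^{a,z}$ for some $\bar R$ and $M^{a,z}$. The linear compression of [12] is $b\mapsto bF$.

### 2.2 Tame Sets

Given a collection of real functions and sets, a set is *definable* if a first-order formula describes it using that collection, $+$, $\times$, $<$ and real constants. A map is definable if its graph is. The structure is *o-minimal* if every definable subset of $\mathbb R$ is a finite union of points and intervals.

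The empty collection gives the *semialgebraic* sets. The exponential gives the *exp-definable* sets, which form an o-minimal structure [17]. Adjoining the exponential to any o-minimal structure preserves o-minimality [15]. We therefore fix an arbitrary o-minimal structure containing exp and call its sets and maps *tame*. By [15], one such structure contains all finite networks built from arithmetic, comparisons, ReLU, tanh, softmax and GELU. A compression is tame if $\tilde R$ and all $\tilde T^{a,z}$ are. Nothing is assumed about $f$.

We use these standard facts [4].

- Tame maps do not increase dimension. The dimension of a finite union is the maximum of the dimensions. If all fibers of a tame surjection have the same dimension, the dimensions of fiber and image add.
- For nonempty tame $A$, $\dim(\overline A\setminus A)<\dim A$.
- A tame subset of a tame manifold has full dimension iff it has nonempty interior.
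- The image of a tame $C^1$ map on a manifold has dimension equal to the maximal rank of its differential.
- In any o-minimal structure, a definable set of dimension at most $d$, where $d\geq1$, has a definable injection into $\mathbb R^d$. (Place its cells in disjoint boxes.)

### 2.3 Matrix Groups

The Zariski closure $\mathbf G$ of a semigroup in $GL_r(\mathbb R)$ is an algebraic group. Let $\mathbf G^\circ$ be its identity component and $\mathfrak g$ its real Lie algebra. By the structure theory of commutative algebraic groups [2], there is a homomorphism defined over $\mathbb R$,

$$(\chi,\xi,\kappa):\mathbf G^\circ\to\mathbf G_m^{c_1}\times\mathbf G_a^{c_2}\times\mathbf{SO}_2^{c_3},$$

whose differential is onto and has kernel $[\mathfrak g,\mathfrak g]$. On $\mathbf G^\circ(\mathbb R)$ put

$$\lambda=(\log|\chi_1|,\dots,\log|\chi_{c_1}|,\xi_1,\dots,\xi_{c_2}).\tag{2}$$

The span $\Lambda$ of these coordinates is the span of all additive characters and all log-moduli of multiplicative characters defined over $\mathbb R$. It is therefore invariant under conjugation by $\mathbf G(\mathbb R)$.

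Call a real matrix group $J$ *admissible* if it is exp-definable and its Zariski closure is connected. Such a $J$ is a Lie group with finitely many components, and each nonempty open subset of $J$ is Zariski dense. A property holds *generically* if it holds on a nonempty Zariski-open subset of $J$. Such a subset is dense in the usual topology. Direct products of admissible groups are admissible.

## 3 Lossless Compressions

We first turn Eq. 1 into a question about the countable set $\mathcal BF\subset\mathbb R^k$.

**Theorem 1** *In any o-minimal structure, a definable lossless compression of dimension $d\geq1$ exists iff $\mathcal BF$ lies in a definable set $Y$ of dimension at most $d$. In that case there is also one of dimension $d+1$ with $f$ linear.*

**Proof** Given a compression, let $\Psi_j(x)$ be the result of updating $x$ along $w_j$ and applying $\tilde R$. Then $bF=\Psi(f(b))$, so we may take $Y=\Psi(\mathbb R^d)$.

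Conversely, let $\iota:Y\to\mathbb R^d$ be a definable injection. Set $f(b)=\iota(bF)$, $\tilde R(x)=\iota^{-1}(x)\bar R$ and $\tilde T^{a,z}(x)=\iota(\iota^{-1}(x)M^{a,z})$, with value 0 where these are undefined.

For the last claim, fix $y\in\mathcal BF$. The matrices $Q\in\mathbb R^{k\times(d+1)}$ with $(y'-y)Q=0$ for some $y'\in Y\setminus\{y\}$ form a set of dimension at most $d+(k-1)(d+1)<k(d+1)$. Choose $Q$ outside these countably many null sets. Put $f(b)=bFQ$, and decode by taking the unique preimage in $Y$. ∎

If Eq. 1 were required for all nonnegative $b$, the same argument would give $d\ge k$. Any gain over the linear solution therefore depends on reachability.

To describe the gain, we interpolate the powers of a real $n\times n$ matrix $W$. On the generalized eigenspace of an eigenvalue $\mu\ne0$, put

$$\Pi=1,\qquad U=\mu/|\mu|,\qquad L=\log|\mu|+\log(W/\mu),$$

where the last logarithm is a finite series. Let all three vanish on the generalized kernel. They are commuting real matrices, $L$ has real eigenvalues, and $W^j=U^je^{jL}$ for $j\ge n$.

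The closure of the positive powers of $U$ is a compact group with identity $\Pi$. Let $C$ be its identity component, a torus. Define

$$H(W)=\{ce^{tL}:c\in C,\ t\in\mathbb R\},\qquad \mathcal D(W)=\operatorname{Lie}(C)+\mathbb RL.$$

Then $H(W)$ is a connected exp-definable group with Lie algebra $\mathcal D(W)$. When $W$ has positive eigenvalues, $\mathcal D(W)$ is just $\mathbb R\log W$.

A *probe* is a sequence of histories $\sigma=(x_0,y_1,x_1,\dots,y_m,x_m)$, in which the $y_i$ are the segments to be repeated. Define

$$\Phi_\sigma(h_1,\dots,h_m)=b_0T^{x_0}h_1T^{x_1}\cdots h_mT^{x_m}F,\qquad h_i\in H(T^{y_i}).$$

Let $\rho(\sigma)$ be the rank of its differential at $(\Pi_1,\dots,\Pi_m)$. Explicitly,

$$\rho(\sigma)=\dim\sum_{i=1}^m b_0T^{x_0}\Pi_1\cdots T^{x_{i-1}}\,\mathcal D(T^{y_i})\,T^{x_i}\cdots\Pi_mT^{x_m}F,\tag{3}$$

where the $i$th summand has $\mathcal D(T^{y_i})$ in place of $\Pi_i$. Put $\rho^*=\max_\sigma\rho(\sigma)$. This number is at most $k$ and does not depend on the o-minimal structure.

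**Theorem 2** *For every finite POMDP and every initial belief:*

*(a) Every tame set containing $\mathcal BF$ has dimension at least $\rho^*$.*

*(b) There is an exp-definable set $Y$ of dimension $\rho^*$ with $b_0F\in Y$ and $YM^{a,z}\subseteq Y$ for all $a,z$.*

*Hence the least dimension of a tame lossless compression is $\max(1,\rho^*)$, and an exp-definable compression attains it.*

The last sentence follows from (a), (b) and Theorem 1. We prove (a) in Section 3.1 and (b) in Sections 3.2 and 3.3.

### 3.1 The Lower Bound

Call a subset $A$ of an exp-definable manifold $X$ *thick* if every tame set between $A$ and $X$ has nonempty interior in $X$. Thick sets have three properties.

- **(T1)** A product $A\times A'$ of thick sets is thick. Given a tame superset, the points over which its fiber has full dimension form a tame set containing $A$, and dimensions add.
- **(T2)** A thick set stays thick, and in particular nonempty, when a tame set with empty interior is removed.
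- **(T3)** Suppose a tame $C^1$ map $\Phi$ on $X$ has rank at least $\rho$ on a dense set. Then every tame $Y\supseteq\Phi(A)$ has dimension at least $\rho$, because $\Phi^{-1}(Y)$ has nonempty interior.

Call an integer $q\ge n$ *good* for $W$ if $U^q\in C$. Good exponents exist, and their multiples are good. The next lemma is a dimension version of the trajectory-cone argument of [1].

**Lemma 1** *If $q$ is good for $W$, then $\{W^{qj}:j\ge1\}$ is thick in $H(W)$.*

**Proof** Let $Y\subseteq H(W)$ be a tame superset, and put

$$A=\{(c,\tau)\in C\times(0,\infty):ce^{L/\tau}\in Y\}.$$

This set contains the points $(U^{qj},1/(qj))$. Every tail of the sequence $U^{qj}$ is dense in $C$, so $\overline A\setminus A\supseteq C\times\{0\}$. Hence $\dim A>\dim C$, and $A$ has nonempty interior. The surjective homomorphism $(c,t)\mapsto ce^{tL}$ is open, so $Y$ has nonempty interior too. ∎

**Proof of Theorem 2(a)** The map $\Phi_\sigma$ is analytic on a connected manifold, so its rank is at least $\rho(\sigma)$ on a dense set. Take $q$ good for all $T^{y_i}$. The tuples $((T^{y_i})^{qj_i})_i$ form a thick set by Lemma 1 and (T1), and $\Phi_\sigma$ sends them into $\mathcal BF$. Apply (T3). ∎

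This bound is tight for sets of the form

$$\Sigma=\{A_0W_1^{j_1}A_1\cdots W_m^{j_m}A_m:\ j_1,\dots,j_m\ge1\},\qquad A_i,W_i\in\Gamma,\quad m\geq0,$$

which we call *periodic*.

**Lemma 2** *If $\Sigma$ is periodic, then $b_0\Sigma F$ lies in an exp-definable set of dimension at most $\rho^*$.*

**Proof** Take $q$ good for all $W_i$. Each exponent is either less than $q$ or of the form $qj+j'$ with $j\ge1$ and $0\le j'<q$. So $b_0\Sigma F$ lies in the images of finitely many maps $\Phi_\sigma$.

Each $\Phi_\sigma$ attains its maximal rank on a dense open tame set. By Lemma 1, (T1) and (T2), it attains that rank at a tuple of powers. Absorbing these powers into the histories $x_i$ gives a probe whose value in Eq. 3 is this maximal rank. The rank is therefore at most $\rho^*$. ∎

It remains to show that arbitrary histories need no more dimensions than periodic ones.

### 3.2 Semigroups of Invertible Matrices

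Let $\Delta\subseteq GL_r(\mathbb R)$ be a nonempty semigroup whose entries lie in a finitely generated field $\mathbb F$. We do not assume that $\Delta$ is finitely generated. Let $\mathbf G$ be its Zariski closure. Then $\Delta^\circ=\Delta\cap\mathbf G^\circ$ is Zariski dense in $\mathbf G^\circ$. With $\lambda$ as in Eq. 2, define

$$K=\{g\in\mathbf G^\circ(\mathbb R):\lambda(g)\in\operatorname{span}\lambda(\Delta^\circ)\},\qquad \hat K=\Delta K.$$

The group $K$ is exp-definable and contains $\Delta^\circ$, so it is admissible. It can be much smaller than $\mathbf G^\circ(\mathbb R)$. We build it from cyclic subgroups, as is done for Zariski closures in [3].

**Lemma 3** *The set $\hat K$ is a group and a finite union of cosets $sK$ with $s\in\Delta$. There are $s_1,\dots,s_m\in\Delta^\circ$ such that $\{s_1^{j_1}\cdots s_m^{j_m}:j_i\ge1\}$ is thick in $K$.*

**Proof** Let $p$ be the number of components of $\mathbf G$. For $s\in\Delta$ and $h\in\Delta^\circ$ we have $s^{-1}hs=(s^p)^{-1}(s^{p-1}hs)$, and both bracketed elements lie in $\Delta^\circ$. So conjugation by $s$ preserves the subspace of $\Lambda$ that vanishes on $\Delta^\circ$, and $s$ normalizes $K$. If $s,s'\in\Delta$ lie in the same component, then $s^{-1}s'=(s^p)^{-1}(s^{p-1}s')\in K$. Thus $\hat K/K$ is a finite subsemigroup of a group, and so is a group.

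For $s\in\Delta^\circ$, the subgroup $K\cap H(s)$ has nonempty interior in $H(s)$ by Lemma 1. Since $H(s)$ is connected, $H(s)\subseteq K$. Let $\mathfrak k'$ be the Lie algebra generated by all these $\mathcal D(s)$, and let $K'$ be the corresponding connected subgroup. We show in three steps that $\mathfrak k'$ is the Lie algebra $\mathfrak k$ of $K$.

*One exponent $q$ is good for all $s$.* The number of components of the closed group generated by $U(s)$ equals the number of roots of unity in the group generated by the numbers $\mu/|\mu|$. These numbers lie in an extension of $\mathbb F$ of degree at most $r!\,2^r$. Only finitely many roots of unity have bounded degree over a finitely generated field, which gives a common $q$.

*The algebra $\mathfrak k'$ contains $[\mathfrak g,\mathfrak g]$.* We have $s^q\in K'$ for all $s\in\Delta^\circ$. So the Zariski closure of $K'$ contains $g^q$ for all $g\in\mathbf G^\circ$, and it equals $\mathbf G^\circ$. The adjoint action of $K'$ preserves $\mathfrak k'$, hence so does that of $\mathbf G^\circ$, and $\mathfrak k'$ is an ideal. Then $K'$ acts trivially on $\mathfrak g/\mathfrak k'$. By density $\mathbf G^\circ$ does too, which is the claim.

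*The two algebras agree modulo $[\mathfrak g,\mathfrak g]$.* In the coordinates $(d\lambda,d\kappa)$, the image of $\mathfrak k$ is $\operatorname{span}\lambda(\Delta^\circ)\oplus\mathbb R^{c_3}$. The map $\lambda$ vanishes on the compact group $C(s)$. The map $\kappa$ is trivial on $\{e^{tL(s)}\}$, because a connected algebraic group that is triangularizable over $\mathbb R$ has no nontrivial real algebraic homomorphism to $\mathbf{SO}_2$. The tori $\kappa(C(s))$ therefore generate a subtorus containing every $\kappa(s)^q$. Subtori are Zariski closed, so this subtorus is all of $SO_2^{c_3}$. Hence the image of $\mathfrak k'$ contains $0\oplus\mathbb R^{c_3}$. It also contains the image $(\lambda(s),0)$ of each $L(s)$. Thus $\mathfrak k'=\mathfrak k$.

Finitely many groups $H(s)$ now generate the identity component of $K$. That component is then a countable union of products $H(s_1)\cdots H(s_m)$. By Sard's theorem, one of the product maps has rank $\dim K$ somewhere, and by analyticity it has that rank on a dense set. Apply Lemma 1, (T1) and (T3), and rename $s_i^q$ as $s_i$. ∎

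We will need to pass through singular matrices. The next lemma shows that a polynomial family cannot leave $\hat K$ by doing so.

**Lemma 4** *Let $J$ be admissible, and let $\psi$ be a polynomial map from $J$ to the real $r\times r$ matrices. If $\psi^{-1}(\Delta)$ is thick in $J$, then every invertible value of $\psi$ lies in $\hat K$.*

**Proof** By thickness, some coset $sK$ contains $\psi(O)$ for a nonempty open $O\subseteq J$. Replace $\psi$ by $s^{-1}\psi$. Let $\mathbf J$ be the complex Zariski closure of $J$, and put $\Omega=\{g\in\mathbf J:\det\psi(g)\ne0\}$. Since $O$ is Zariski dense, $\psi(\Omega)\subseteq\mathbf G^\circ$.

Take any $\ell=\sum_i\alpha_i\log|\chi_i|+\sum_i\beta_i\xi_i$ in $\Lambda$ that vanishes on $K$. It suffices to show that $\ell\circ\psi=0$ on $J\cap\Omega$. Extend this function to $\Omega$ by

$$h=\sum_i\alpha_i\log|\chi_i\circ\psi|+\sum_i\beta_i\operatorname{Re}(\xi_i\circ\psi).$$

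Then $dh=\operatorname{Re}\omega$ for the closed rational form

$$\omega=\sum_i\alpha_i\frac{d(\chi_i\circ\psi)}{\chi_i\circ\psi}+\sum_i\beta_i\,d(\xi_i\circ\psi).$$

Let $X\in\operatorname{Lie}(J)$, viewed as a left-invariant vector field. The rational function $\omega(X)$ vanishes on $O$, hence everywhere. By Cartan's formula, the Lie derivative of $\omega$ along $X$ is zero. So $\omega$ is invariant under right translation by the identity component of $J$, and by Zariski density under all of $\mathbf J$.

Consequently, for $y\in\mathbf J$, the difference $h(gy)-h(g)$ is a constant $\tau(y)$ on the connected set $\Omega\cap\Omega y^{-1}$. The map $\tau:\mathbf J\to\mathbb R$ is a homomorphism. Taking $g\in O$ shows that it vanishes near the identity of $J$. Since $J$ has finitely many components, it vanishes on $J$. Every point of $J\cap\Omega$ is $gy$ with $g\in O$ and $y\in J$, so $h$ vanishes there. ∎

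### 3.3 Arbitrary Dynamics

A *piece* is a polynomial map $P$ from an admissible group to the real $n\times n$ matrices such that $P^{-1}(\Sigma)$ is thick for some periodic $\Sigma$. Each element of $\Gamma$ is a piece, defined on the trivial group. By (T1), the product $(g,g')\mapsto P(g)P'(g')$ of two pieces is a piece, written $PP'$.

The *rank* of a piece is the largest rank of its values, and it is attained generically. For a finite family $\mathcal U$ of pieces, let $[\mathcal U]$ be the Euclidean closure of the set of their values. Products of families are taken member by member, so $[\mathcal U][\mathcal U']\subseteq[\mathcal U\mathcal U']$.

The induction on rank in the next proof, and its reduction of strongly connected components to groups, follow [8]. Lemmas 3 and 4 take the place of Zariski closure.

**Lemma 5** *For every finite family $\mathcal P$ of pieces, there is a finite family $\mathcal U$ of pieces with $I\in[\mathcal U]$ and $[\mathcal U][\mathcal P]\subseteq[\mathcal U]$.*

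**Proof** We use induction on the largest rank $r$ in $\mathcal P$. If $\mathcal P$ is empty or $r=0$, take $\{I\}\cup\mathcal P$.

Otherwise form a directed graph on the members of rank $r$, with $P\to P'$ when $PP'$ has rank $r$. By Frobenius's rank inequality, a product of rank-$r$ matrices has rank $r$ whenever all products of adjacent factors do. So the product along any walk is a piece of rank $r$.

We first construct, for each vertex $P$, a finite family $\mathcal U_P$ of products of pieces, each with last factor $P$, such that

$$[P]\subseteq[\mathcal U_P],\qquad [\mathcal U_P][P']\subseteq[\mathcal U_{P'}]\quad\text{whenever }P\to P'.\tag{4}$$

*Step 1: one strongly connected component.* We find families $\mathcal W_P$ that satisfy Eq. 4 within a component $\mathcal C$. If $\mathcal C$ has no cycle, take $\mathcal W_P=\{P\}$.

Otherwise fix $P_0\in\mathcal C$. By (T2), $P_0$ has a value $A\in\Gamma$ of rank $r$ such that $AP$ has rank $r$ whenever $P_0\to P$, and $PA$ has rank $r$ whenever $P\to P_0$. Write $A=uv$, with $u$ of size $n\times r$ and $v$ of size $r\times n$, and put

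$$\Delta=\{vgu:g\in\Gamma\}\cap GL_r(\mathbb R).$$

This is a semigroup, since $(vgu)(vg'u)=v(gAg')u$. Its entries lie in a finitely generated field.

If $P_0wP_0$ is a walk with $w$ nonempty, then $vwu$ is generically invertible. By (T2), it takes values in $\Delta$ on a thick set. So $\Delta\neq\emptyset$, and Lemma 4 gives:

$$\text{every invertible value of }vwu\text{ lies in }\hat K.\tag{5}$$

For each of the finitely many cosets $sK$ in $\hat K$, consider the map $h\mapsto ushv$ on $K$. Write $s=vgu$, and write the elements of Lemma 3 as $s_i=vg_iu$. Then

$$u\,s\,s_1^{j_1}\cdots s_m^{j_m}\,v=Ag\,(Ag_1)^{j_1}\cdots(Ag_m)^{j_m}A,$$

so this map is a piece. These pieces form a finite family $\mathcal N$ whose set of values is $u\hat Kv$.

For each $P\in\mathcal C$, choose a walk $P_0\alpha_P\beta_PP_0$ in which $\alpha_P$ is nonempty and ends in $P$. Define

$$\mathcal W_P=\{Q\beta_QN\alpha_P:\ Q\in\mathcal C,\ N\in\mathcal N\}.$$

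For the first inclusion of Eq. 4, take generic values $y$ of $\alpha_P$ and $t$ of $\beta_P$. Let $p$ be the last factor of $y$, so that $p$ is a generic value of $P$. By Eq. 5, $h=(vytu)^{-1}$ lies in $\hat K$. The rows of $vy$ form a basis of the row space of $p$, so $p=cvy$ for some matrix $c$. Therefore

$$p\,t\,(uhv)\,y=c\,(vytu)\,h\,vy=p.$$

The left side is a value of a member of $\mathcal W_P$. Taking closures gives $[P]\subseteq[\mathcal W_P]$.

For the second inclusion, let $P\to P'$ in $\mathcal C$. Take generic values $x$ of $\alpha_PP'$, $y$ of $\alpha_{P'}$ and $t$ of $\beta_{P'}$, subject to $x$ and $y$ having the same last factor. Both $vxtu$ and $vytu$ are invertible, since each condition is generic on this parameter group. The rows of $vx$ and of $vy$ are bases of the row space of the common last factor, so $vx=hvy$ for some $h$. Multiplying by $tu$ and using Eq. 5 gives

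$$h=(vxtu)(vytu)^{-1}\in\hat K.$$

Hence $u\hat Kvx=u\hat Kvy$. Taking closures gives $[\mathcal N\alpha_P][P']\subseteq[\mathcal N\alpha_{P'}]$, and so $[\mathcal W_P][P']\subseteq[\mathcal W_{P'}]$.

*Step 2: all components.* Treat the components in topological order. For $P$ in the current component, put $\mathcal U_P=\mathcal E\mathcal W_P$, where $\mathcal E$ consists of $I$ and the members of all $\mathcal U_Q$ from earlier components. Eq. 4 now holds for every arrow.

*Step 3: drops in rank.* Let $\mathcal V=\{I\}\cup\bigcup_P\mathcal U_P$, and let $\mathcal P'$ consist of the members of $\mathcal V\mathcal P$ of rank less than $r$. Induction gives a family $\mathcal U'$ for $\mathcal P'$. Put $\mathcal U=\mathcal U'\mathcal V$, so that $I\in[\mathcal U']\subseteq[\mathcal U]$.

Let $Q\in\mathcal V$ and $P'\in\mathcal P$. If $QP'$ has rank less than $r$, then $[\mathcal U'][QP']\subseteq[\mathcal U']$. Otherwise $P'$ is a vertex, and either $Q=I$ or $Q\in\mathcal U_P$ for some $P\to P'$. Eq. 4 then gives $[QP']\subseteq[\mathcal V]$. In both cases $[\mathcal U'][QP']\subseteq[\mathcal U]$, which completes the induction. ∎

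**Proof of Theorem 2(b)** Apply Lemma 5 to $\mathcal P=\{T^{a,z}\}$ and put $Y=b_0[\mathcal U]F$. This set is exp-definable and contains $b_0F$. It is invariant because $FM^{a,z}=T^{a,z}F$.

Let $P\in\mathcal U$ have domain $J$ and periodic set $\Sigma$, and put $\Phi(g)=b_0P(g)F$. The differential $X\mapsto d\Phi_g(gX)$ on $\operatorname{Lie}(J)$ depends polynomially on $g$, so it attains its maximal rank on a dense set. By Lemma 2 and (T3), that rank is at most $\rho^*$. Hence $\dim\overline{\Phi(J)}\le\rho^*$. Finitely many such closures cover $Y$, so $\dim Y\le\rho^*$. Equality follows from (a). ∎

### 3.4 Computing the Dimension

Each side of Theorem 2 has finite certificates: probes for the lower bound, and formulas defining invariant sets for the upper bound.

**Theorem 3** *If Schanuel's conjecture holds, then $\rho^*$ is computable from a POMDP and an initial belief with rational entries.*

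**Proof** The lattice of multiplicative relations among given algebraic numbers is computable [11]. Hence a spanning set of each $\mathcal D(T^y)$ can be computed to any precision. By enumerating probes and precisions and detecting nonzero minors, we obtain lower bounds that eventually reach $\rho^*$.

In parallel, enumerate integers $d$ and formulas defining exp-definable families $Y_\theta$. For each pair, decide whether some $Y_\theta$ contains $b_0F$, is invariant under all $M^{a,z}$, and has dimension at most $d$. This is a sentence about the real exponential field, whose theory is decidable under Schanuel's conjecture [10]. By Theorem 2, the resulting upper bounds are valid and eventually reach $\rho^*$. Stop when the two bounds meet. ∎

## 4 Lossy Compressions

One might hope that a model of dimension below $\rho^*$ becomes arbitrarily accurate as its weights are tuned, perhaps by letting them diverge. This is impossible for a fixed architecture.

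An *architecture* consists of maps $\tilde R_\theta(x)$ and $\tilde T_\theta^{a,z}(x)$ that are jointly tame in a finite-dimensional parameter $\theta$ and a state $x\in\mathbb R^d$. Given $\theta$ and an initial state, let $\tilde b_w$ be the state after history $w$. It may depend on the whole history, as in a recurrent network.

**Theorem 4** *For every architecture of dimension $d<\rho^*$, there are $\epsilon>0$ and a finite horizon such that, for every $\theta$ and every initial state, some history $w$ within that horizon satisfies*

$$|\tilde R_\theta(\tilde b_w)-b_0T^wR|\ge\epsilon.$$

**Proof** Suppose not. Then for each $j$, some $\theta_j$ and some initial state have error below $1/j$ on all histories of length at most $j$.

Define $\Psi_\theta$ as in Theorem 1. Let $Y_\theta$ be the closure of the part of $\Psi_\theta(\mathbb R^d)$ lying in the cube $\|y\|_\infty\le\|R\|_\infty+1$. These sets form a bounded tame family of compact sets of dimension at most $d$. Every Hausdorff limit of members of such a family is tame and has dimension at most $d$ [9].

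Each point of $\mathcal BF$ is within $1/j$ of $Y_{\theta_j}$ for all large $j$. So the limit of a convergent subsequence contains $\mathcal BF$, contradicting Theorem 2(a). ∎

## 5 Examples

We first show that the exponential cannot be omitted from Theorem 2. Suppose the state never changes, the observation matrix $Z(s,z)=\Pr(z\mid s)$ is positive with distinct rows, and $b_0$ and $R$ have no zero entries. The diagonal matrices $T^z$ separate the states, so $k=n$. Eq. 3 gives

$$\rho^*=\operatorname{rank}\,[\log Z(s,z)]_{s,z},$$

the familiar count of sufficient statistics for an exponential family.

Now take $n\geq2$ and two observations, with $Z(s,1)$ the reciprocal of the $s$th prime. Then $\rho^*=2$. The primes are multiplicatively independent, so the beliefs $b_0(T^1)^j$ are Zariski dense in $\mathbb R^n$. A semialgebraic set has the same dimension as its Zariski closure. By Theorem 1, every semialgebraic compression, including every ReLU network, needs all $n$ dimensions.

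The gap persists when the state can change. Add an action whose transition matrix has rank $r$. Every reachable belief is then either $b_0$ or a vector in a fixed $r$-dimensional space, multiplied by $(T^1)^i(T^2)^j$. So $\rho^*\le r+2$, while semialgebraic compressions still need $n$ dimensions.

At the other extreme, Poupart and Boutilier argued that random models have no lossless linear compression. This remains true for tame compressions of the reachable beliefs.

**Theorem 5** *Fix $n\geq2$ states, any number of actions, and at least two observations. For almost every choice of transition and observation probabilities, every $R\ne0$ and every $b_0$, we have $\rho^*=n$.*

**Proof** Almost surely all $T^{a,z}$ are invertible, so Section 3.2 applies with $\Delta=\Gamma$. Put $W=T^{a,z}$ and take $z'\ne z$. The diagonal matrix $W^{-1}T^{a,z'}$ almost surely has multiplicatively independent entries. So $\mathbf G$ contains all invertible diagonal matrices, and $\mathfrak g$ is spanned by matrix units.

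The algebra $\mathfrak g$ contains $W^{-1}E_{11}W$, whose entries $(W^{-1})_{i1}W_{1j}$ are almost surely all nonzero. Hence $\mathbf G=GL_n$, which also forces $k=n$. We may take $\lambda=\log|\det|$. Since $|\det W|<1$, we get $K=GL_n(\mathbb R)$.

By Lemma 3, $\Gamma$ is thick in $K$. Applying (T3) to $g\mapsto b_0gF$ shows that every tame set containing $\mathcal BF$ has dimension $n$. ∎

## 6 Concluding Remarks

We have determined the least dimension in which the conditions of [12] can be met on reachable beliefs by tame maps. Histories with repeated segments always witness the lower bound, and the exponential always suffices to attain it. Tameness cannot simply be dropped. The unrestricted sine function defines the integers, and hence all computable functions on them. With it, every POMDP with rational data compresses to one dimension.

Several questions remain. Our optimal compressions may be discontinuous, and we give no bound on their size or running time. Theorem 3 is conditional, and removing the condition would require computing the ranks of matrices of logarithms such as those in Section 5. Theorem 4 concerns reward prediction and gives no value for $\epsilon$. A quantitative version, stated in terms of the quality of the resulting policy, would be of direct use in choosing the size of a learned belief representation.
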